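# MATRIX MULTIPLIERS IN CONVEX MULTIOBJECTIVE OPTIMIZATION: UNIVERSALITY AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

Among the multiobjective duals compared by Boţ and Wanka, only Nakayama's can attain the value of an efficient solution that is not properly efficient. Its dual variable is a nonnegative matrix. We determine the complexity of deciding whether such a matrix multiplier exists at a given solution, for convex quadratic objectives and linear constraints with rational data.

The question is solvable in polynomial time for at most four objectives. It is NP-complete for every fixed number of objectives from five on, and $\exists\mathbb R$-complete when this number is part of the input.

The lower bounds come from a universality theorem. With $T+4$ objectives and box constraints, the set of multipliers can be a copy of any nonempty subset of $[0,1]^T$ described by finitely many non-strict polynomial inequalities with rational coefficients.

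In the positive direction, every efficient solution has a multiplier if the constraints are linear and the objectives are convex, analytic and bounded below on the whole space.

*Keywords:* Nakayama duality; Matrix multipliers; Sets of maximal elements; Universality; Existential theory of the reals

*Mathematics Subject Classification:* 90C29, 90C46, 90C25, 68Q17

## 1 Preliminaries

We study the problem

$$(P)\quad \underset{x\in\mathcal A}{\text{v-min}}\,f(x),\qquad \mathcal A=\{x\in\mathbb R^n: g(x)\le 0\},$$

with $f=(f_1,\dots,f_m)^T$ and $g=(g_1,\dots,g_k)^T$. Inequalities between vectors or matrices are componentwise, and $e$ is a vector of ones. A vector $y$ *dominates* $d$ if $y\le d$ and $y\ne d$. We write $vminP$ for the set of efficient values of $(P)$ and $vmaxD$ for the set of maximal elements of $D\subseteq\mathbb R^m$.

Boţ and Wanka [1] compared the image sets of nine duals of $(P)$, one of which is a family. Eight of them, among them the Lagrange dual with image set $D_L$, have their image sets inside

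$$D_P=\Big\{d:\ \lambda^Td\le\inf_{x\in\mathcal A}\lambda^Tf(x)\ \text{ for some }\lambda\in int\,\mathbb R^m_+\Big\}.$$

These eight can therefore reach only properly efficient values. The exception is the dual of Nakayama [2], with image set

$$D_N=\{d:\ \text{for some } U\in\mathbb R_+^{m\times k},\text{ no vector } f(x)+Ug(x),\ x\in\mathbb R^n,\text{ dominates }d\}.$$

For $\bar x\in\mathcal A$, let

$$\mathcal M(\bar x)=\{U\in\mathbb R_+^{m\times k}:\ \text{no vector } f(x)+Ug(x),\ x\in\mathbb R^n,\text{ dominates } f(\bar x)\}.$$

We call its elements *multipliers* at $\bar x$. Taking $x=\bar x$ shows that they satisfy $Ug(\bar x)=0$. By weak duality [1, Theorem 4.1], $\mathcal M(\bar x)\neq\emptyset$ if and only if $f(\bar x)\in vmaxD_N$, and then $\bar x$ is efficient. The multipliers are also the matrices which form with $\bar x$ a saddle point of the vector Lagrangian of Tanino and Sawaragi [3], [4].

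For convex problems satisfying Slater's condition, multipliers exist at all properly efficient solutions [2], [3]. This settles the linear case, where every efficient solution is properly efficient [5]. Nakayama's sufficient conditions for $vminP=vmaxD_N$, recalled in [1, Remark 4.2], likewise assume that all efficient solutions are properly efficient. These results do not address the solutions at which $D_N$ could improve on the other eight duals.

We examine this question in the simplest nonlinear setting,

$$f_i(x)=c_i^Tx+x^TQ_ix,\quad Q_i\text{ symmetric positive semidefinite},\qquad g(x)=Ax-b. \tag{1.1}$$

Let (MM) be the following decision problem: given rational data (1.1) and a rational $\bar x\in\mathcal A$, is $\mathcal M(\bar x)$ nonempty? Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of systems of polynomial equations and inequalities. It contains NP. Our main result is the following classification (Theorems 3.1, 3.2 and 5.1).

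| Number of objectives | Complexity of (MM) |
|---|---|
| $m\le4$ | polynomial time |
| fixed $m\ge5$ | NP-complete |
| part of the input | $\exists\mathbb R$-complete |

The lower bounds hold even if $\mathcal A$ is a box with nonempty interior and $\bar x$ is efficient. By contrast, efficiency of $\bar x$ and strong duality for the other eight duals can be tested by linear programming (Remark 2.1).

Behind the lower bounds is Theorem 4.2. For one objective the multipliers form a convex polyhedron, whereas for several they can have the topological type of any finite simplicial complex. Section 6 gives a class of problems with $vminP=vmaxD_N$ in which proper efficiency is not assumed. Section 7 shows that without convexity two objectives already lead to intractability.

We know of no earlier classification of this kind. For dual norms, dual cones and Fenchel conjugates, Friedland and Lim [6] showed that duality preserves tractability. The criterion of Section 2 and the proof in Section 6 use a familiar stepwise reduction, related to work of Ben-Israel, Ben-Tal and Charnes [7], Borwein and Wolkowicz [8], and Che, Kim, Kojima and Ryan [9]. Universality theorems go back to Mnëv [10]; see Datta [11] for Nash equilibria. The device in Section 5 that forces integrality by one product is adapted from Matsui [12]. Boveroux, Carvalho, Lodi and Louveaux [13] proved NP-completeness for linear programs with a parameter in the constraint matrix, and such programs also appear in Section 3. The main new ingredient here is the encoding of products by multipliers in Section 4.

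## 2 A criterion for multipliers

In Sections 2–5 the data have the form (1.1). A multiplier vanishes in the columns of the inactive constraints. We therefore delete these constraints and let $A$ consist of the rows active at $\bar x$. For a matrix $U\ge 0$ with rows $u_i^T$, put

$$\gamma_i=\nabla f_i(\bar x),\qquad a_i=\gamma_i+A^Tu_i .$$

The $i$-th component of $f(\bar x+h)+Ug(\bar x+h)-f(\bar x)$ is then $a_i^Th+h^TQ_ih$.

**THEOREM 2.1** *A matrix $U\ge0$ is a multiplier at $\bar x$ if and only if there are an ordered partition $(I_1,\dots,I_r)$ of $\{1,\dots,m\}$ into nonempty sets and numbers $\lambda_i>0$ such that*

$$\sum_{i\in I_l}\lambda_ia_i\in Y_{l-1},\qquad l=1,\dots,r, \tag{2.1}$$

*where $Y_0=\{0\}$ and $Y_l=Y_{l-1}+\sum_{i\in I_l}(\mathbb Ra_i+\operatorname{im}Q_i)$.*

*Proof* Assume (2.1), and let $a_i^Th+h^TQ_ih\le0$ for all $i$. We show by induction that $h\perp Y_l$. If $h\perp Y_{l-1}$, then

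$$0\ge\sum_{i\in I_l}\lambda_i(a_i^Th+h^TQ_ih)=\sum_{i\in I_l}\lambda_ih^TQ_ih\ge0 .$$

Hence $Q_ih=0$ and $a_i^Th=0$ for $i\in I_l$, so that $h\perp Y_l$. For $l=r$ we find that all the inequalities are equalities. Thus $U$ is a multiplier.

Conversely, let $U$ be a multiplier. Suppose that $I_1,\dots,I_{l-1}$ have been chosen and that the set $J$ of remaining indices is nonempty. No $h\perp Y_{l-1}$ satisfies $a_i^Th<0$ for all $i\in J$. Otherwise a small positive multiple of $h$ would make the components in $J$ negative and the others zero. Gordan's theorem gives numbers $\lambda_i\ge0$, $i\in J$, not all zero, with $\sum_{i\in J}\lambda_ia_i\in Y_{l-1}$. We take their support as $I_l$. □

We call the sets $I_l$ *levels*. The difficulty of (MM) arises because the rows $u_i$ chosen on one level determine the subspaces available to all later levels.

*Example 2.1* Let $f(x)=(x_1+x_2^2,\ x_2-x_1)^T$ and $g(x)=-x_1$. The origin is the only feasible point with $f_1\le0$, so it is efficient. Here $a_1=(1-u_1,0)^T$ and $a_2=(-1-u_2,1)^T$. The first relation in (2.1) forces $I_1=\{1\}$ and $u_1=1$. Then $Y_1=\{0\}\times\mathbb R$ does not contain $a_2$, and so $\mathcal M(0)=\emptyset$.

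*Remark 2.1* Efficiency of $\bar x$ can be decided by at most $m$ rounds of linear programming. Start with $C=\{h:Ah\le0\}$ and $J=\{1,\dots,m\}$. If some $h\in C$ has $\gamma_i^Th<0$ for all $i\in J$, then $\bar x$ is not efficient. Otherwise there is a nonzero $\lambda\ge0$, supported in $J$, with $\sum_i\lambda_i\gamma_i^Th\ge0$ on $C$. For each $i$ with $\lambda_i>0$, add the equations $\gamma_i^Th=0$, $Q_ih=0$ to $C$ and remove $i$ from $J$. As in the proof above, no dominating feasible point is lost. If $J$ becomes empty, then $\bar x$ is efficient.

Moreover, $f(\bar x)\in D_P$ if and only if $\sum_i\lambda_i\gamma_i+A^Tq=0$ has a solution with $\lambda\ge e$, $q\ge0$. Under Slater's condition, the inclusions and strong duality theorems of [1] show that this one linear system decides strong duality at $\bar x$ for each of the eight duals other than Nakayama's.

## 3 Upper bounds for the complexity

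**THEOREM 3.1** *For $m\le4$, problem* (MM) *is solvable in polynomial time. If a multiplier exists, a rational one can be computed in polynomial time.*

*Proof* The number of ordered partitions is bounded, so we may fix one. Let $R_l$ be the sum of the spaces $\operatorname{im}Q_i$ over $i\in I_1\cup\dots\cup I_l$, with $R_0=\{0\}$. Mark one index in each level. By (2.1), $Y_l$ is spanned by $R_l$ and the vectors $a_i$ with unmarked indices in the first $l$ levels. Since $m\le4$, at most one unmarked index lies outside the last level, unless $r=2$, $|I_1|=3$ and $|I_2|=1$.

Suppose first that there is at most one such index. Put $\tilde u_i=\lambda_iu_i$ and $\tilde a_i=\lambda_i\gamma_i+A^T\tilde u_i$. If there is no such index, (2.1) reads $\sum_{i\in I_l}\tilde a_i\in R_{l-1}$ for all $l$. If there is one, say $j$, these relations remain in force up to the level of $j$, and on the later levels they become

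$$\sum_{i\in I_l}\tilde a_i+\mu_l\tilde a_j\in R_{l-1}\quad\text{for some }\mu_l\in\mathbb R .$$

The weights $\lambda_i$ of each later level occur in only one relation. By rescaling them we may assume that $\mu_l\in\{-1,0,1\}$. For each choice of the $\mu_l$ we obtain a homogeneous linear system in $(\lambda,\tilde u)$, to be solved with $\lambda\ge e$ and $\tilde u\ge0$.

Now let $I_1=\{1,2,3\}$ and $I_2=\{4\}$. Then (2.1) says that

$$\sum_{i=1}^3\lambda_ia_i=0,\qquad a_4+\sum_{i=1}^3\mu_i\lambda_ia_i\in R_1$$

for some $\mu\in\mathbb R^3$. Adding a common constant to the $\mu_i$, we may assume that $\mu\ge0$ and $\mu_j=0$ for some $j\in I_1$. Consequently the linear system

$$\sum_{i=1}^3\lambda_i\gamma_i+A^Tq=0,\qquad \gamma_4+\sum_{i\in I_1\setminus\{j\}}\nu_i\gamma_i+A^Tq'\in R_1 \tag{3.1}$$

has a solution with $\lambda\ge e$, $q\ge0$, $q'\ge0$ and real $\nu_i$. Conversely, a solution of (3.1) yields (2.1) if we put $u_j=q/\lambda_j$, $u_4=q'$, and take the other two rows equal to zero.

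In every case a bounded number of linear programs decides the question and provides a rational multiplier. □

**THEOREM 3.2** *Problem* (MM) *belongs to $\exists\mathbb R$. For each fixed $m$ it belongs to NP.*

*Proof* Relation (2.1) can be written as

$$\sum_{i\in I_l}\lambda_ia_i=\sum_{j\in I_1\cup\dots\cup I_{l-1}}(\mu_{lj}a_j+Q_jv_{lj}), \tag{3.2}$$

with additional unknowns $\mu_{lj}\in\mathbb R$ and $v_{lj}\in\mathbb R^n$. Encoding the partition by $m^2$ zero-one variables gives a polynomial system of polynomial size. This proves the first assertion.

Let $m$ be fixed, and guess the partition. The vector $\tau=(\lambda,\mu)$ has a bounded number of components. For given $\tau$, (3.2) is linear in $U$ and $v$. In standard form it reads $B(\tau)\omega=\beta(\tau)$, $\omega\ge0$, with entries affine in $\tau$. If this system is solvable, it has a solution supported on linearly independent columns. Guess these columns, together with equally many rows on which they form a nonsingular matrix.

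By Cramer's rule, the nonsingularity of this matrix and the feasibility of the resulting basic solution are polynomial sign conditions on $\tau$. Because the number of variables is fixed, the polynomials can be computed in polynomial time. For the same reason, the solvability of these conditions together with $\lambda>0$ can be decided in polynomial time [14]. □

## 4 Universality of the set of multipliers

Let $1\le T\le N$. For $t=1,\dots,T$, let

$$\Pi_t=\{v\in\mathbb R^{2N}:H_tv\le h_t\}$$

be a nonempty rational polytope whose defining inequalities include $0\le v\le e$. We shall represent the set

$$S=\{s\in[0,1]^N:\ (s,\,s_ts)\in\Pi_t\ \text{ for }t=1,\dots,T\}. \tag{4.1}$$

**PROPOSITION 4.1** *From $\Pi_1,\dots,\Pi_T$ one can construct in polynomial time a rational problem* (1.1) *with $T+4$ objectives and the following properties.*

*(a) The feasible set is a box with nonempty interior, and $\bar x=0$ is efficient.*

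*(b) There is a bijection $s\mapsto U(s)$ from $S$ onto $\mathcal M(0)$. The entries of $U(s)$ are rational polynomials in $s$ of degree at most two, and $N$ of them are $s_1,\dots,s_N$.*

*Proof* Write $\Pi_0=[0,1]^N$ as $\{v\in\mathbb R^N:H_0v\le h_0\}$. We define affine maps $\theta^t$ into $\mathbb R^2$ and $\sigma^t$ into $\mathbb R^{4N}$, the latter in four blocks of length $N$. For $t=0$, let

$$\theta^0(v)=(1,-1),\qquad \sigma^0(v)=(v,\ e-v,\ -v,\ v-e).$$

For $t\ge1$, $v=(s,p)$ and $\alpha=1+s_t$, let

$$\theta^t(v)=(-\alpha,3),\qquad \sigma^t(v)=(-s-p,\ \ s+p-\alpha e,\ \ 3s,\ \ 3e-3s).$$

The primal variable $x$ consists of

- $w\in\mathbb R^2$ and $y\in\mathbb R^{4N}$;
- vectors $\pi^0,\dots,\pi^T$, where $\pi^t$ has one component for each row of $H_t$;
- scalars $\zeta_0,\dots,\zeta_T$ and $z_1,\dots,z_T$.

We set $z_0=z_{T+1}=0$, and we identify vectors with linear forms in $x$. Consider the forms

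$$\rho_t(v)=\zeta_t+\theta^t(v)^Tw+\sigma^t(v)^Ty+(h_t-H_tv)^T\pi^t,\qquad t=0,\dots,T,$$

which depend affinely on $v$. Let $R$ be their linear span, with $v$ unrestricted. Let $Q(x)$ be the sum of the squares of the forms $\rho_t(v)$, where $t=0,\dots,T$ and $v$ runs through the origin and the unit vectors. The matrix of $Q$ is positive semidefinite and has image $R$.

The objectives are

$$f_1=w_1,\qquad f_2=w_2,\qquad f_3=-w_1-w_2-e^Ty+Q(x),$$

$$\varphi_t=\zeta_t+z_t+z_{t+1}^2,\qquad t=0,\dots,T .$$

The components of $y$ and of the $\pi^t$ are restricted to $[-1,0]$, and all other variables to $[-1,1]$. The constraints active at the origin are $y\le0$ and $\pi^t\le0$.

*Step 1: the origin is efficient.* Let $x$ be feasible, with all objective values nonpositive. Adding the first three gives $y=0$ and $Q(x)=0$, and then $w=0$. All forms in $R$ vanish at $x$. Choosing $v\in\Pi_t$, we get

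$$\zeta_t=-(h_t-H_tv)^T\pi^t\ge0 .$$

The inequalities $\varphi_0\le0,\ \varphi_1\le0,\dots$ now yield successively $\zeta_t=z_{t+1}=0$. All objective values are therefore zero, which proves (a).

*Step 2: the levels are forced.* Each row of a matrix $U\ge0$ defines a linear form in $y,\pi^0,\dots,\pi^T$ with nonnegative coefficients. Denote these forms by $u_1,u_2,u_3$ for the first three objectives and by $u_t'$ for $\varphi_t$. The vectors of Theorem 2.1 are

$$a_1=w_1+u_1,\quad a_2=w_2+u_2,\quad a_3=-w_1-w_2-e^Ty+u_3,\quad a_t'=\zeta_t+z_t+u_t' .$$

In the first relation of (2.1), the coefficient of $\zeta_t$ excludes $\varphi_t$. The coefficients of $w$ then force $I_1=\{1,2,3\}$, with equal weights. So this relation is

$$u_1+u_2+u_3=e^Ty, \tag{4.2}$$

and $Y_1=\operatorname{span}\{a_1,a_2\}+R$. No form in $Y_1$ involves any $z_t$.

Suppose that the following levels are $\{\varphi_0\},\dots,\{\varphi_{t-1}\}$ and that $Y_{t+1}=Y_1+\operatorname{span}\{z_1,\dots,z_t\}$. For $j>t$, the coefficient of $z_j$ excludes $\varphi_j$ from the next level. That level is therefore $\{\varphi_t\}$, and its relation is $a_t'\in Y_{t+1}$. The space $Y_{t+2}$ is obtained by adjoining $z_{t+1}$ only.

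By induction, $U$ is a multiplier if and only if (4.2) holds and, for each $t=0,\dots,T$, there is $\theta\in\mathbb R^2$ such that

$$\zeta_t+u_t'+\theta_1a_1+\theta_2a_2\in R. \tag{4.3}$$

*Step 3: the meaning of* (4.3). By (4.2) we have $u_1=\xi^Ty$ and $u_2=\xi'^Ty$ with $\xi,\xi'\ge0$ and $\xi+\xi'\le e$. Every element of $R$ can be written as

$$\sum_{j=0}^T\big(\eta_j\rho_j(0)+\rho_j(v_j)-\rho_j(0)\big).$$

Its coefficient at $\zeta_j$ is $\eta_j$, and its coefficient vector at $\pi^j$ is $\eta_jh_j-H_jv_j$.

For the element in (4.3) we obtain $\eta_t=1$, and for $j\ne t$ we obtain $\eta_j=0$ and $H_jv_j\le0$. The last inequality gives $v_j=0$, because $H_j$ contains the rows of both bounds $0\le v\le e$. The element in (4.3) thus equals $\rho_t(v)$ for some $v$. This means that $\theta=\theta^t(v)$ and

$$u_t'=\big(\sigma^t(v)-\theta_1\xi-\theta_2\xi'\big)^Ty+(h_t-H_tv)^T\pi^t. \tag{4.4}$$

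The coefficients in (4.4) are nonnegative exactly when

$$v\in\Pi_t,\qquad \theta_1^t(v)\,\xi+\theta_2^t(v)\,\xi'\le\sigma^t(v). \tag{4.5}$$

*Step 4: the inequalities* (4.5) *produce the products.* For $t=0$, they give some $s\in[0,1]^N$ with

$$\xi-\xi'\le(s,\ e-s,\ -s,\ s-e). \tag{4.6}$$

For $t\ge1$, they give some $(\tilde s,p)\in\Pi_t$ such that, with $\alpha=1+\tilde s_t\in[1,2]$,

$$-\alpha\xi+3\xi'\le(-\tilde s-p,\ \ \tilde s+p-\alpha e,\ \ 3\tilde s,\ \ 3e-3\tilde s). \tag{4.7}$$

The left-hand side of (4.7) has the two representations

$$-\alpha(\xi-\xi')+(3-\alpha)\xi'\qquad\text{and}\qquad -3(\xi-\xi')+(3-\alpha)\xi ,$$

in which $3-\alpha>0$.

By the first representation and (4.6), its first two blocks are at least $-\alpha s$ and $-\alpha(e-s)$. These two lower bounds add up to $-\alpha e$, and so do the corresponding upper bounds in (4.7). Hence every estimate used is an equality. On these two blocks we get $\xi'=0$ and $\xi=(s,e-s)$, and moreover $\tilde s+p=\alpha s$.

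By the second representation and (4.6), the last two blocks are at least $3s$ and $3(e-s)$. The lower bounds and the upper bounds both add up to $3e$. On these blocks we get $\xi=0$ and $\xi'=(s,e-s)$, and moreover $\tilde s=s$.

It follows that $p=s_ts$. As this holds for every $t\geq 1$, we have $s\in S$. Furthermore, (4.2) and (4.4) determine all the rows of $U$:

$$\xi=(s,e-s,0,0),\qquad \xi'=(0,0,s,e-s),\qquad u_3=(e-\xi-\xi')^Ty,$$

$$u_0'=(h_0-H_0s)^T\pi^0,\qquad u_t'=\big(h_t-H_t(s,s_ts)\big)^T\pi^t,\quad t\ge1 .$$

Conversely, for each $s\in S$ these formulas define a nonnegative matrix $U(s)$ satisfying (4.2) and (4.3). This proves (b). □

**THEOREM 4.2** (universality) *Let $T\ge1$, and let $Z\subseteq[0,1]^T$ be a nonempty set defined by finitely many non-strict polynomial inequalities with rational coefficients. There is a rational problem* (1.1) *with $T+4$ objectives, whose feasible set is a box with nonempty interior, and an efficient solution $\bar x$ with the following property. The projection onto $T$ suitable matrix entries maps $\mathcal M(\bar x)$ bijectively onto $Z$, and its inverse is the restriction of a polynomial map.*

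*Proof* Let $\Delta\ge1$ bound the degrees of the inequalities. Index the components of $s$ by the multi-indices $\beta\in\mathbb N_0^T$ with $1\le|\beta|\le\Delta$, beginning with the unit vectors $e_1,\dots,e_T$. Define $\Pi_t$ by $0\le(s,p)\le e$ and the equations

$$p_\beta=s_{\beta+e_t},\qquad 1\le|\beta|<\Delta .$$

To $\Pi_1$ add the inequalities of $Z$, with each nonconstant monomial $\tau^\beta$ replaced by $s_\beta$. By induction on the degree, the set (4.1) is $\{(\tau^\beta)_\beta:\tau\in Z\}$. In particular the polytopes are nonempty, and Proposition 4.1 applies. □

*Example 4.1* Take $Z=\{\tau\in[0,1]:2\tau^2=1\}$. We obtain a rational problem with five objectives and exactly one multiplier at $\bar x$, which has the entry $1/\sqrt2$. Every real algebraic number in $[0,1]$ occurs in the same way. By Theorem 3.1, this is impossible with four objectives.

*Example 4.2* A simplicial complex on $T$ vertices is described by $\tau\ge0$, $e^T\tau=1$ and $\prod_{i\in F}\tau_i=0$ for each non-face $F$. Hence every finite simplicial complex is homeomorphic to a set of multipliers.

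## 5 Lower bounds for the complexity

**THEOREM 5.1**

*(a) For every fixed $m\ge5$, problem* (MM) *is NP-complete.*

*(b) If $m$ is part of the input,* (MM) *is $\exists\mathbb R$-complete.*

*Both assertions remain true when $\mathcal A$ is required to be a box with nonempty interior and $\bar x$ is required to be efficient.*

*Proof* The upper bounds are contained in Theorem 3.2. By Proposition 4.1, it remains to show that deciding $S\ne\emptyset$ is hard, with $T=m-4$.

(a) Consider a 3-SAT formula in the variables $\beta_1,\dots,\beta_\nu$, with three distinct variables in each clause. The components of $s$ are $s_1$, the $\beta_i$, and further variables $\beta_{ij}$ for $i<j$. Define $\Pi_1$ by $0\le(s,p)\le e$, the linear clause inequalities (the literals of each clause sum to at least one), and

$$s_1=\sum_i4^{-i}\beta_i,\qquad \beta_{ij}\ge\beta_i+\beta_j-1,\qquad p_1=\sum_i16^{-i}\beta_i+2\sum_{i<j}4^{-i-j}\beta_{ij}.$$

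This polytope is nonempty, as one sees by taking $\beta_i=1/2$ and $\beta_{ij}=0$. Every satisfying assignment gives a point of $S$, with $\beta_{ij}=\beta_i\beta_j$.

Conversely, let $s\in S$, so that $p_1=s_1^2$, and put $\delta_i=\beta_i(1-\beta_i)\ge0$. For $i<j$,

$$\beta_{ij}-\beta_i\beta_j\ge\max\{-\beta_i\beta_j,\ -(1-\beta_i)(1-\beta_j)\}\ge-\delta_i .$$

For the last inequality, use the first term if $\beta_j\le1-\beta_i$ and the second term otherwise. It follows that

$$0=p_1-s_1^2=\sum_i16^{-i}\delta_i+2\sum_{i<j}4^{-i-j}(\beta_{ij}-\beta_i\beta_j)\ge\frac13\sum_i16^{-i}\delta_i .$$

Thus $\beta$ is a zero-one vector, and it satisfies the formula. This proves (a) for $T=1$, that is, for $m=5$. For larger $m$, take $\Pi_2,\dots,\Pi_T$ to be unit cubes, appending unused components to $s$ if necessary.

(b) Abrahamsen, Adamaszek and Miltzow [15] proved that it is $\exists\mathbb R$-complete to decide whether a system of equations of the types

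$$X_i=1,\qquad X_i+X_j=X_l,\qquad X_iX_j=1$$

has a solution in $[1/2,2]^N$. Put $s=X/2$ and $T=N$, and start with unit cubes $\Pi_t$. Add to $\Pi_1$ the bounds $s\ge e/4$ and the rescaled linear equations. For each equation $X_tX_j=1$, add $p_j=1/4$ to $\Pi_t$. Then $S$ is the rescaled solution set.

If one of the polytopes is empty, which can be checked in polynomial time, the system has no solution. In that case we use instead the fixed data $N=T=1$, $\Pi_1=\{(0,1)\}$, for which $S=\emptyset$. □

*Remark 5.1* Unless NP = coNP, the absence of a multiplier for five objectives has no certificates of polynomial size that can be verified in polynomial time. This rules out an efficiently checkable theorem of the alternative for strong duality in Nakayama's dual.

## 6 Conditions for the equality of $vminP$ and $vmaxD_N$

The objectives in Example 2.1 and in Proposition 4.1 are not all bounded below on $\mathbb R^n$. The next theorem shows that this feature is essential. It applies beyond the quadratic case and requires neither proper efficiency nor Slater's condition.

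We use the following form of [16, Theorem 21.2]. Let $E$ be a subspace, let $F_i$ be finitely many finite convex functions, and let $g$ be affine, with $g\le0$ solvable in $E$. If no $x\in E$ satisfies $g(x)\le0$ and $F_i(x)<0$ for all $i$, then there are $\lambda\ge0$ with $e^T\lambda=1$ and $q\ge0$ such that $\sum_i\lambda_iF_i+q^Tg\ge0$ on $E$.

**THEOREM 6.1** *Let $g$ be affine with $\mathcal A\ne\emptyset$, and let each $f_i:\mathbb R^n\to\mathbb R$ be convex, real analytic and bounded below. Then every efficient solution has a multiplier, so that $vminP\subseteq vmaxD_N$. If $f(\mathcal A)+\mathbb R_+^m$ is closed, the two sets are equal.*

*Proof* Let $\bar x=0$ be efficient. We construct a subspace $E$, an index set $J$, and rows $u_i\ge0$ for $i\in J$, such that the functions $L_i=f_i+u_i^Tg$ satisfy:

(i) $f_i=L_i=f_i(0)$ on $E$ for each $i\in J$;

(ii) every $x$ with $L_i(x)\le f_i(0)$ for all $i\in J$ lies in $E$.

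Initially $E=\mathbb R^n$ and $J=\emptyset$. Suppose that $J\ne\{1,\dots,m\}$. By efficiency and (i), no feasible $x\in E$ has $f_i(x)<f_i(0)$ for all $i\notin J$. Hence there are a nonempty set $I$ disjoint from $J$, positive weights $\lambda_i$ with sum one, and $q\ge0$, such that

$$F=\sum_{i\in I}\lambda_i\big(f_i-f_i(0)\big)+q^Tg\ge0\quad\text{on }E .$$

In particular $q^Tg(0)=0$. Put $u_i=q$ for $i\in I$, and let

$$E'=\{x\in E:\ q^Tg(x)=0\text{ and each } f_i,\ i\in I,\text{ is constant on }\mathbb Rx\}.$$

A finite convex function that is constant on a line is constant on all parallel lines. Therefore $E'$ is a subspace, and (i) holds for $E'$ and $J\cup I$.

To verify (ii), let $L_i(x)\le f_i(0)$ for all $i\in J\cup I$. Then $x\in E$ and $F(x)\le0$, so $F$ vanishes on the segment $[0,x]$. Each $f_i$, $i\in I$, is consequently affine on this segment. By analyticity it is affine on $\mathbb Rx$, and being bounded below it is constant there. Now $F(x)=0$ gives $q^Tg(x)=0$, so $x\in E'$.

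After at most $m$ steps, $J$ contains all indices. Then (i) and (ii) show that $U$ is a multiplier.

For the last assertion, let $d\in vmaxD_N$, and suppose that $d\notin f(\mathcal A)+\mathbb R_+^m$. By closedness, $d+2\varepsilon e$ also lies outside this set for some $\varepsilon>0$. The theorem of the alternative gives $\lambda\ge0$ with $e^T\lambda=1$ and $q\ge0$ such that

$$\lambda^Tf+q^Tg\ge\lambda^Td+2\varepsilon\quad\text{on }\mathbb R^n .$$

The matrix $U=eq^T$ then shows that $d+\varepsilon e\in D_N$, contrary to maximality. Hence $d\ge f(x)$ for some $x\in\mathcal A$. By weak duality, $d=f(x)$ and $x$ is efficient. □

*Remark 6.1* Replacing each $f_i$ in (1.1) by $\exp f_i$ leaves the efficient solutions unchanged and makes Theorem 6.1 applicable. The existence of a matrix multiplier thus depends on the scales in which the objectives are measured. Theorem 5.1 concerns multipliers for the objectives as they are given.

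## 7 The nonconvex case

For data (1.1), the difficulty is confined to solutions that are not properly efficient, and it concerns exact attainment. For integer problems, Brun, Perini, Sinha and Schaefer [17] showed that matrix multipliers can give better bounds than convexification. We show that without convexity even an approximate evaluation of $D_N$ is hard. The argument adapts the set splitting reduction of Blum and Rivest [18].

Let the objectives equal $+\infty$ outside a finite set $X$, and let the rational vectors $(f(x),g(x))$, $x\in X$, be listed explicitly. Membership in $D_L$ is then a linear feasibility problem. Note also that $D_N-\mathbb R_+^m=D_N$.

**PROPOSITION 7.1** *For such problems with $m=2$, it is NP-hard to distinguish between $(1,1)^T\in D_N$ and $(0,0)^T\notin D_N$.*

*Proof* Given a family of three-element subsets of $\{1,\dots,k\}$, it is NP-complete to decide whether the elements can be coloured with two colours so that no set is monochromatic [19]. The set $X$ consists of the following points:

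- for each element $j$, a point with $f=(-7,-7)^T$ and $g=e_j$;
- for each set $C$ and each $i\in\{1,2\}$, a point with $f_i=21$, $f_{3-i}=-1$ and $g=-\sum_{j\in C}e_j$.

Given an admissible colouring, put $U_{ij}=9$ if $j$ has colour $i$, and $U_{ij}=0$ otherwise. At every point of $X$ some component of $f+Ug$ is at least $2$. Hence $(1,1)^T\in D_N$.

Conversely, suppose that $U$ shows $(0,0)^T\in D_N$. The point belonging to $j$ forces $U_{ij}\ge7$ for some $i$, and we give $j$ such a colour $i$. If a set $C$ were monochromatic of colour $i$, the vector $f+Ug$ at the point belonging to $(C,i)$ would dominate $(0,0)^T$. The colouring is therefore admissible. □

*Remark 7.1* For data (1.1), two questions remain open. One is the complexity of (MM) when the number of constraints is fixed instead of the number of objectives. The other is the complexity of deciding the equality $vminP=vmaxD_N$ of the entire sets, since Theorem 5.1 concerns a prescribed efficient solution.
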